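\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DU}{\Delta\mathrm{U}}

\begin{document}
\title{A Short Proof of a Corrected Stable Regret Bound in Task Assignment Games for Mobile Crowdsensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stable regret of the decentralized task assignment algorithm CA-MAB-SFS is revisited. Simon, Ortiz, Saad and Klein state a bound of order $T^{1-a}\log T$ with an explicit exponent $a$. This statement cannot be proved in its printed generality. Noisy payment proposals can make the regret linear, and the exponent can fail when exploration is slow relative to the range of the utilities. For fixed prices and sufficient exploration, the bound is proved with a strictly better exponent, for arbitrary preferences and any numbers of mobile units and tasks. The proof is self-contained apart from Hoeffding's inequality. It avoids estimating the probability of an unstable assignment. Instead, it shows that the units only need to learn the proposals made in one run of deferred acceptance, and that the first proposal not yet learned is available whenever the market is at rest.
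\end{abstract}

\section{Introduction}
In mobile crowdsensing, a platform (MCSP) buys measurements from mobile units (MUs). An MU discovers what a type of task is worth only by performing it, and it may perform the task only if it underbids its competitors. For this setting, Simon, Ortiz, Saad and Klein~\cite{simon} introduced the collision-avoidance multi-armed bandit with strategic free sensing (CA-MAB-SFS). Their main result, \cite[Theorem~1]{simon}, bounds the stable regret of MU $k$ after $T$ rounds by
\begin{equation}\label{eq:source}
R_k(T)\le O\!\left(\Delta_k\frac{8Z^5K^2e^{a}}{\rho^{Z^4+1}(1-a)}\,T^{1-a}\log T\right),
\end{equation}
where $a=\Delta^2/(Z\DU)$ and $\rho=(1-\lambda)\lambda^{Z-1}$. The symbols are listed in Table~\ref{tab:notation}. The formula presupposes $0<a<1$ and $0<\lambda<1$. It is obtained in~\cite{simon} as the leading term in $T$. Accordingly, all asymptotic notation below refers to $T\to\infty$ on a fixed instance.

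\subsection{Research Challenges}
\subsubsection{Simultaneous decisions}
An MU that changes its offer may displace another MU, and such displacements can cycle. A proof must show that the market is at rest in most rounds.

\subsubsection{Censored exploration}
An MU explores only those types that it expects to win, and a rejected offer yields no sample. The argument in~\cite{simon} applies Hoeffding's inequality as though every MU had about $(\log t)/Z$ samples of every type by round $t$. In fact, an MU may stop sampling a type forever. A proof must identify the estimates that matter and show that these do improve.

\subsection{Related Works}
The only earlier argument for~\eqref{eq:source} that we know of is the one in~\cite{simon}. For the first challenge, it imports the central estimate of Liu, Ruan, Mania and Jordan~\cite{liu}, who analyze upper confidence bounds in one-to-one markets with fixed arm preferences. That estimate relies on long time windows without ranking mistakes and on sequences of blocking pairs of quartic length. Related analyses cover Thompson sampling~\cite{kong} and private arm preferences~\cite{pokharel}. Other protocols achieve logarithmic regret~\cite{kongli,chen}, but they give no bound for CA-MAB-SFS.

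Several of our ingredients are borrowed. Lemma~\ref{lem:path} is the two-phase argument of Ackermann et al.~\cite{ackermann}, written for offers instead of matchings; see~\cite{cseh} for markets with capacities. The device of letting one player move while the others repeat is from~\cite{liu}. The induction in Lemma~\ref{lem:da} adapts the optimality proof of Gale and Shapley~\cite{gale}. Drawing all samples in advance and using last deviation times are standard in bandit theory~\cite{lattimore}, and using a hitting time as a potential is standard for Markov chains.

\subsection{Contributions}
\begin{itemize}
\item We prove~\eqref{eq:source}, with a better exponent, under two hypotheses. The first is that paid offers have fixed prices, which supplies the fixed ranking assumed in~\cite{liu}. The second is that exploration is not too slow relative to $\DU$. For the schedule $\epsilon_t=1/t$ of~\cite{simon}, it holds if utilities lie in $[0,1]$, $Z\ge3$ and $\lambda\le1/3$.
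\item The proof consists of three short lemmas and one potential function. It uses no result of~\cite{simon} or~\cite{liu} and no time windows.
\item We show that neither hypothesis can be dropped. Our theorem is therefore narrower than the printed one, which is false.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:alg} describe the model and the algorithm. Section~\ref{sec:analysis} states the results and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}
\begin{table}[t]
\centering\footnotesize
\caption{Notation}\label{tab:notation}
\begin{tabular}{cl}
\hline
$K$, $Z$ & Numbers of MUs and of task types\\
$q_z$ & Number of tasks of type $z$ per round\\
$\mu_{k,z}$, $p_{k,z}$ & Mean utility and price of MU $k$ for type $z$\\
$\Delta$ & Smallest gap between two means of one MU\\
$\DU$ & Length of an interval containing all utilities\\
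$\Delta_k$ & Largest regret of MU $k$ in one round\\
$\lambda$ & Probability of repeating an offer\\
$\epsilon_t$ & Exploration rate $\min\{1,\kappa/t\}$\\
\hline
\end{tabular}
\end{table}

There are $K$ MUs and a set $\mathcal Z$ of $Z\ge2$ task types. In every round, the MCSP publishes $q_z\ge1$ tasks of type $z$, and each MU performs at most one task.

\subsection{Mobile Units}
The $n$th time MU $k$ performs a task of type $z$, it observes a utility $Y_{k,z,n}$. These variables are independent, identically distributed in $n$, and contained in an interval of length $\DU$. Their means $\mu_{k,z}$ are unknown, and
\[
\Delta=\min_k\min_{z\ne z'}|\mu_{k,z}-\mu_{k,z'}|>0 .
\]
Each MU ranks the types by their means. Being idle is denoted by $\varnothing$. It is ranked last and has utility $\mu_{k,\varnothing}=0$.

\subsection{Mobile Crowdsensing Platform}
An offer names a type and a price. It is \emph{free} if the price is zero and \emph{paid} otherwise. The MCSP accepts the $q_z$ cheapest offers for type $z$, or all of them if there are fewer. All ties are broken by fixed rules.

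\begin{assumption}[Fixed prices]\label{as:price}
Every paid offer of MU $k$ for type $z$ has the same price $p_{k,z}>0$, and $p_{k,z}\ne p_{l,z}$ for $k\ne l$.
\end{assumption}

In~\cite{simon}, the price is a payment function evaluated at the estimated effort. Prices are then fixed if this function depends only on the non-random part of the effort. The utilities may still be random.

\subsection{Problem Formulation: Task Assignment Game}
An assignment is \emph{stable} if no MU prefers to its own outcome a type that has a vacant task or employs a more expensive MU. Following~\cite{liu}, from which~\cite{simon} takes the notion of stable regret, the benchmark $X^*$ is the stable assignment that is worst for the MUs. The choice is immaterial when the stable assignment is unique. If $X_t(k)\in\mathcal Z\cup\{\varnothing\}$ is the outcome of MU $k$ in round $t$, then
\[
r_k(t)=\mu_{k,X^*(k)}-\mu_{k,X_t(k)},\qquad R_k(T)=\E\sum_{t=1}^T r_k(t).
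\]
Let $\Delta_k\ge0$ be the maximum of $\mu_{k,X^*(k)}-\mu_{k,z}$ over $z\in\mathcal Z\cup\{\varnothing\}$. The definition in~\cite{simon} omits $\varnothing$, and hence the cost of a rejection. Whenever that version is positive, the two differ by a constant factor.

\section{The CA-MAB-SFS Algorithm}\label{sec:alg}
We describe free sensing by \emph{flags}. A new offer of MU $k$ for type $z$ is free if the pair $(k,z)$ is flagged, and paid otherwise. Any pairs may be flagged at the start, which covers the zero initial effort estimates of~\cite{simon}. Before a fixed round $\epsilon^{\mathrm e}$, a rejection may flag the rejected pair; in~\cite{simon} this happens when a counter passes a threshold. An acceptance removes the flag of the accepted pair. Thus at most $F=K(Z+\epsilon^{\mathrm e})$ flags are ever removed.

After each round, the MCSP announces the highest accepted price of every type. We take this threshold to be $\infty$ if the type has a vacant task.\footnote{With one task per type, this only gives a value to an empty maximum in~\cite{simon}. For a partly filled type it amends the formula there, which would hide a vacant task from all more expensive MUs.} A type is \emph{plausible} for an MU if the price of a new offer would not exceed the threshold.

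Let $\hat U_{k,t}(z)$ be the average of the utilities that MU $k$ has observed for $z$ before round $t$, or zero if there are none. The \emph{greedy choice} of MU $k$ is its plausible type with the largest estimate. In round~1, each MU makes an offer for a uniformly random type. In round $t\ge2$, each MU independently does one of the following:
\begin{enumerate}
\item with probability $\lambda$, it repeats its last offer and price;
\item with probability $(1-\lambda)\epsilon_t$, it \emph{explores}, making a new offer for a uniformly random plausible type;
\item otherwise, it makes a new offer for its greedy choice.
\end{enumerate}
If no type is plausible, the choice in 2) and 3) is $\varnothing$, meaning no offer. We let $\epsilon_t=\min\{1,\kappa/t\}$ with $\kappa>0$. The schedule is an input of the algorithm, and~\cite{simon} works with $\kappa=1$.

\section{Regret Bound Analysis}\label{sec:analysis}
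\subsection{Solution with complete information}\label{sec:da}
Consider deferred acceptance with the types proposing. While some type $z$ holds fewer than $q_z$ MUs and has not asked them all, it proposes to the cheapest MU that it has not yet asked. Each MU keeps the best proposal received so far and releases any other. The outcome is stable, and it is the worst stable assignment for every MU~\cite{gale,roth}. It is therefore $X^*$.

Fix one run, and let $e_1,\dots,e_s$ be its proposals $(k,z)$ in chronological order. This list is used only in the analysis.

\subsection{Regret bound for CA-MAB-SFS}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:price} hold, let $0<\lambda<1$, and put
\[
\alpha^*=\frac{\kappa(1-\lambda)}{Z}\Bigl(1-e^{-2(\Delta/\DU)^2}\Bigr).
\]
Then $R_k(T)\le O(\Delta_kT^{1-\alpha})$ for every MU $k$ and every $\alpha$ with $0<\alpha<\min\{1,\alpha^*\}$.
\end{theorem}
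\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:source}
In the setting of Theorem~\ref{thm:main}, let $a<1$. Suppose that $\DU\le0.86\,\kappa(1-\lambda)$, or that $Z\ge3$ and $\DU\le1.5\,\kappa(1-\lambda)$. Then~\eqref{eq:source} holds. For all large $T$, it holds with implied constant one and without the factor $\log T$.
\end{corollary}
\begin{proof}
Put $x=(\Delta/\DU)^2$. The $Z$ means of an MU lie in an interval of length $\DU$, so $x\le(Z-1)^{-2}$. We have
\[
\frac{\alpha^*}{a}=\frac{\kappa(1-\lambda)}{\DU}\cdot\frac{1-e^{-2x}}{x}.
\]
The last factor is decreasing in $x$. It exceeds $0.86$ at $x=1$ and $1.5$ at $x=1/4$. Hence Theorem~\ref{thm:main} applies with some $\alpha>a$.
\end{proof}

In particular, every $\lambda$ and $\DU$ is covered by a suitable $\kappa$, and choosing it requires no knowledge of $\Delta$.

\subsection{Need for the hypotheses}
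\begin{theorem}\label{thm:counter}
Let $0<\lambda<1$. There are instances with one task per type and a unique stable assignment in which the following hold.
\begin{enumerate}
\item[(a)] Prices are computed from estimated efforts as in~\cite{simon}, and $R_1(T)=\Omega(T)$. Here $\kappa$, $\epsilon^{\mathrm e}$ and $\DU>0$ are arbitrary.
\item[(b)] Assumption~\ref{as:price} holds, $\kappa=1$, $Z=2$, and~\eqref{eq:source} fails. Here $\DU$ is any number with $1-\lambda<\DU<2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The instances are given in Appendix~\ref{app:counter}.
\end{proof}

By (b), the constant $0.86$ in Corollary~\ref{cor:source} cannot be replaced by any number above $1$.

\section{Conclusion}\label{sec:conclusion}
The stable regret bound stated for CA-MAB-SFS is false in general, but it holds for fixed prices and sufficient exploration. In that case the market is at rest in all but logarithmically many rounds in expectation. While it is at rest, either no MU has positive regret or a needed sample is available. This argument concerns regret only. We make no claim about the rate stated in~\cite[Theorem~2]{simon} for the probability of an unstable assignment.

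\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $c=\kappa(1-\lambda)/Z$. Since $\alpha<\alpha^*$, we can choose $\theta>1$ and $0<\delta<\Delta/2$ with
\begin{equation}\label{eq:choice}
\alpha<c\,(1-1/\theta),\qquad \log\theta<\xi:=\frac{2(\Delta-\delta)^2}{(\DU)^2}.
\end{equation}

Draw all utilities $Y$ in advance, and let $\bar Y_{k,z,j}$ be the average of the first $j$ utilities of the pair $(k,z)$. Let $M_{k,z}$ and $m_{k,z}$ be the least positive integers such that
\begin{align*}
|\bar Y_{k,z,j}-\mu_{k,z}|&<\delta &&\text{for all } j\ge M_{k,z},\\
\mu_{k,z}-\bar Y_{k,z,j}&<\Delta-\delta &&\text{for all } j\ge m_{k,z}.
\end{align*}
In round $t$, the pair is \emph{settled} if it has been sampled at least $M_{k,z}$ times before that round. It is \emph{learned} if it has been sampled at least $m_{k,z}$ times. Write $M=\sum M_{k,z}$ and $m=\sum m_{k,z}$.

By Hoeffding's inequality~\cite{hoeffding}, $\bar Y_{k,z,j}$ deviates from its mean by at least $u$ in a given direction with probability at most $e^{-2ju^2/(\DU)^2}$. Summing over $j\ge n$ shows that $\Prob(m_{k,z}>n)=O(e^{-\xi n})$ and that $M$ has all moments. The $m_{k,z}$ are independent, so~\eqref{eq:choice} gives $\E\,\theta^{\beta m}<\infty$ for some $\beta>1$. By H\"older's inequality,
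\begin{equation}\label{eq:moment}
\E[\theta^mM]<\infty .
\end{equation}
From now on we condition on $Y$, writing $\Prob_Y$ and $\E_Y$. Only the coins of the algorithm remain random.

\subsection*{Step 1: The market is usually at rest}
For a profile of offers $\bo\in(\mathcal Z\cup\{\varnothing\})^K$, define
\[
S_k(\bo)=\bigl\{z:\ |\{l: o_l=z,\ p_{l,z}<p_{k,z}\}|<q_z\bigr\}.
\]
This set does not depend on $o_k$. If all offers are paid, MU $k$ is accepted exactly when $o_k\in S_k(\bo)$. Let $\bo_t$ be the profile of round $t$. If round $t-1$ had no free offer, then the plausible types of MU $k$ in round $t$ are those in $S_k(\bo_{t-1})$ together with its flagged types.

\begin{lemma}\label{lem:path}
Give each MU any strict order on $\mathcal Z\cup\{\varnothing\}$, and let $b_k(\bo)$ be its best element of $S_k(\bo)\cup\{\varnothing\}$. From every profile, some sequence of at most $L=K(2Z+1)$ moves $o_k\leftarrow b_k(\bo)$ reaches a profile with $\bo=b(\bo)$.
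\end{lemma}
\begin{proof}
First, move accepted MUs with $o_k\ne b_k(\bo)$, one at a time, while there are any. Each move strictly improves the offer of the mover, so each MU moves at most $Z$ times.

Now every accepted MU has $o_k=b_k(\bo)$. Move any MU with $o_k\ne b_k(\bo)$. Its old offer is either $\varnothing$ or stands behind $q_z$ cheaper offers for the same type $z$, so withdrawing it changes no set $S_l$. Its new offer can only shrink these sets. Hence every other MU accepted after the move was accepted before, and its offer is still its best. The property is thus preserved, and we repeat. As the sets only shrink, successive moves of one MU go to strictly worse options. Each MU therefore moves at most $Z+1$ more times.
\end{proof}

Let $b^t$ be the map of Lemma~\ref{lem:path} for the following orders. Each MU ranks first its types that are settled in round $t$, by their true means, then $\varnothing$, and then its other types by index.

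Call a round $t\ge2$ \emph{regular} if round $t-1$ had no free offer and no MU has a flagged or unsettled type as its greedy choice in round $t$. Since $2\delta<\Delta$, settled estimates are correctly ordered. In a regular round, the greedy choices are therefore $b^t(\bo_{t-1})$. Call the round \emph{quiet} if it is regular and $b^t(\bo_{t-1})=\bo_{t-1}$. Both properties are determined before the coins of round $t$ are drawn.

\begin{lemma}\label{lem:quiet}
Let $N_T$ count the rounds among $2,\dots,T$ that are not quiet. Then $\E_YN_T\le C(M+\log T)$, where $C$ depends on neither $Y$ nor $T$.
\end{lemma}
\begin{proof}
We first count irregular rounds. In a round with a free offer, some free offer is accepted. It either removes a flag or belongs to the run of repetitions that follows a removal. Such a run has mean length $\lambda/(1-\lambda)$. So, in expectation, at most $F/(1-\lambda)$ rounds follow a round with a free offer.

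In any other irregular round, some MU has a flagged or unsettled greedy choice. Put $\sigma=(1-\lambda)\lambda^{K-1}$. With probability at least $\sigma/Z$, this MU makes a new offer for that type while all others repeat. It is then accepted, which removes a flag or samples an unsettled pair. This can happen at most $F+M$ times. The expected number of irregular rounds is thus at most
\[
I=F/(1-\lambda)+Z(F+M)/\sigma .
\]

Next, for fixed $b^t$, consider the Markov chain in which each MU independently keeps its offer with probability $\lambda$ and otherwise plays $b^t_k$. Fixed points of $b^t$ are absorbing. Let $h^t(\bo)$ be the expected time to reach one from $\bo$. By Lemma~\ref{lem:path}, any $L$ steps succeed with probability at least $\sigma^L$, so $0\le h^t\le H:=L\sigma^{-L}$. Away from fixed points, one step lowers $h^t$ by exactly one in expectation.

Let $B_t$ be the event that round $t$ is irregular, or some MU explores in it, or some pair becomes settled in it. Then $\sum_{t=2}^T\Prob_Y(B_t)\le I+\kappa K\log T+KZ$. Couple the algorithm and the chain through their repetition coins. Outside $B_t$, they make the same step from $\bo_{t-1}$, and $h^{t+1}=h^t$. Consequently
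\begin{align*}
\E_Yh^{t+1}(\bo_t)\le{}&\E_Yh^t(\bo_{t-1})+H\,\Prob_Y(B_t)\\
&-\Prob_Y\bigl(b^t(\bo_{t-1})\ne\bo_{t-1}\bigr).
\end{align*}
Summing over $t$ and adding the irregular rounds gives
\[
\E_YN_T\le I+H\,(1+I+\kappa K\log T+KZ).
\]
Since $M\ge1$, this has the required form.
\end{proof}

\subsection*{Step 2: At rest, a needed sample is available}
\begin{lemma}\label{lem:da}
Let round $t$ be quiet and put $\bo=\bo_{t-1}$. If one of the pairs $e_1,\dots,e_s$ of Section~\ref{sec:da} is not learned, then the first such pair $(k,z)$ satisfies $z\in S_k(\bo)$. If all are learned, then $r_k(t-1)\le0$ for every $k$.
\end{lemma}
\begin{proof}
Suppose that a pair $(l,y)$ is learned and $y\in S_l(\bo)$. Then $y$ is plausible, so the greedy choice $o_l$ is a settled type, and
\[
\mu_{l,o_l}+\delta>\hat U_{l,t}(o_l)\ge\hat U_{l,t}(y)>\mu_{l,y}-\Delta+\delta .
\]
By the definition of $\Delta$, we conclude that
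\begin{equation}\label{eq:atleast}
o_l\ne\varnothing\quad\text{and}\quad\mu_{l,o_l}\ge\mu_{l,y}.
\end{equation}

We prove by induction on $i$ that if $e_1,\dots,e_{i-1}$ are learned, then $e_i=(k,z)$ satisfies $z\in S_k(\bo)$. When $z$ proposes to $k$, it has asked all cheaper MUs and holds fewer than $q_z$ of them. Each of the remaining cheaper MUs $l$ has by then received a proposal $e_j=(l,y)$ with $j<i$ and $\mu_{l,y}>\mu_{l,z}$. By induction and~\eqref{eq:atleast}, $o_l\ne z$. So fewer than $q_z$ cheaper MUs make an offer for $z$ in $\bo$, as required.

If all $e_i$ are learned, then~\eqref{eq:atleast} holds for every pair of $X^*$. Since round $t$ is quiet, all offers in $\bo$ were accepted. Hence every MU assigned in $X^*$ did at least as well in round $t-1$. If some MU is idle in $X^*$, then the MUs assigned in $X^*$ fill all tasks. They also did so in round $t-1$, so that MU was idle and had zero regret.
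\end{proof}

\subsection*{Step 3: The needed samples arrive}
Let $D_t\le m$ be the total number of samples that $e_1,\dots,e_s$ still need, at the start of round $t$, in order to be learned. The potential
\[
W_t=\theta^{D_t}\,\mathbf 1\{D_t>0\}
\]
is nonincreasing and at most $\theta^m$.

Let round $t$ be quiet with $D_t>0$, and take $(k,z)$ from Lemma~\ref{lem:da}. With probability at least
\[
\frac{(1-\lambda)\epsilon_t}{Z}\,(1-\epsilon_t)^{K-1}=\frac{c-o(1)}{t},
\]
MU $k$ explores $z$ and no other MU explores. The others then send the same paid offers as before, whether they repeat or act greedily. So $k$ is accepted, and $W_{t+1}\le W_t/\theta$. By~\eqref{eq:choice}, there is a $t_0\ge2$, independent of $Y$, such that
\[
\E_Y[W_{t+1}\mid\text{rounds }1,\dots,t-1]\le(1-\alpha/t)\,W_t
\]
in every quiet round $t\ge t_0$.

Since $(t+1)^\alpha\le t^\alpha(1+\alpha/t)$, the quantity $t^\alpha W_t$ does not increase in conditional expectation in these rounds. In any other round it increases by at most $((t+1)^\alpha-t^\alpha)\theta^m\le\theta^m$. Therefore
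\[
T^\alpha\,\Prob_Y(D_T>0)\le\E_Y[T^\alpha W_T]\le\theta^m\,(t_0+\E_YN_T).
\]
Averaging over $Y$, with Lemma~\ref{lem:quiet} and~\eqref{eq:moment}, gives
\[
\Prob(D_T>0)=O(T^{-\alpha}\log T).
\]

By Lemma~\ref{lem:da}, $r_k(t-1)$ can be positive only if round $t$ is not quiet or $D_t>0$. Hence
\begin{align*}
R_k(T)&\le\Delta_k\Bigl(\E N_{T+1}+\sum_{t=2}^{T+1}\Prob(D_t>0)\Bigr)\\
&=O\bigl(\Delta_kT^{1-\alpha}\log T\bigr).
\end{align*}
Applying this with a slightly larger $\alpha$ removes the logarithm. \hfill$\square$

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
\textbf{Part (a).} Take three MUs and two types with one task each. Deadlines are always met, and the earnings of the MCSP exceed all prices. As in the simulations of~\cite{simon}, the payment is $1.1$ times a cost that is linear in the effort, and the utility is payment minus cost. A paid offer then has price $11\,\hat U_{k,t}(z)$, and all pairs are flagged at the start. In an arbitrary unit, the utilities are
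\[
\begin{array}{c|cc}
 & \text{type 1} & \text{type 2}\\\hline
\text{MU 1} & 2\text{ or }6,\text{ equally likely} & 3\\
\text{MU 2} & 5 & 2\\
\text{MU 3} & 7 & 1
\end{array}
\]
MU~1 prefers type~1 and has the lowest expected payment for it. So the unique stable assignment gives type~1 to MU~1 and type~2 to MU~3, and $r_1(t)\ge0$ always.

Consider first the variant in which MU~1 always observes $6$ on type~1. This variant has fixed prices. After round $\epsilon^{\mathrm e}$, no flag is raised. While a flag remains, with positive probability nobody repeats and some MU sends a free offer, so that a flag is removed. Thus, with positive probability, all flags disappear, and all estimates are then exact. After one more round without repetitions, all offers are paid.

Apply Lemma~\ref{lem:path} with the preferences of the variant, in which every MU prefers type~1. The only fixed point is $\bo=(\varnothing,1,2)$, and each move toward it has positive probability. At this profile, MU~2 finds only type~1 plausible and MU~3 only type~2. MU~1 is too expensive for both. The profile therefore never changes again, even under exploration.

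So there are $n$ and $\pi>0$ such that the variant is locked in this state by round $n$ with probability at least $\pi$. In the original instance, the first $n$ utilities of the pair $(1,1)$ all equal $6$ with probability $2^{-n}$, independently of the coins. The two processes then agree through round $n$, and in the locked state MU~1 never samples again. Hence $R_1(T)\ge4\pi2^{-n}(T-n)$.

\textbf{Part (b).} Take one MU, two types, a constant payment and no flags. Let the utilities be deterministic, with $\mu_{1,1}=2u$ and $\mu_{1,2}=u$. Then $\Delta=\DU=u$ and $a=u/2$, and both types are always plausible.

With probability $1/2$, the first offer is for type~2. The estimate of type~1 then stays at zero until that type is explored. In round $t$, this happens with probability $c/t$, where $c=(1-\lambda)/2$. Since $1-c/t\ge(1-1/t)^c$,
\[
R_1(T)\ge\frac{uT}{2}\prod_{t=2}^T\Bigl(1-\frac ct\Bigr)\ge\frac u2\,T^{1-c}.
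\]
If $1-\lambda<u<2$, then $c<a<1$, and this contradicts~\eqref{eq:source}. \hfill$\square$

\end{document}
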